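# AN ERGODIC THEOREM FOR THE TAKENS ESTIMATOR OF CORRELATION DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

The Takens estimator of correlation dimension is computed from the logarithms of the distances between points of an orbit. The logarithm is unbounded, and ergodicity alone does not make the estimator converge. It is shown here that, at a fixed radius where the correlation integral is continuous, the estimator converges almost surely to its population value for every ergodic Lipschitz system on a compact metric space with positive correlation entropy. Neither mixing nor hyperbolicity is assumed. For uniformly hyperbolic maps, and for the logistic map at every parameter, it is enough that the ergodic measure have positive lower correlation dimension. Within a range of exact scaling the limit is the correlation dimension. Examples for the doubling map show that the logarithm is the critical singularity for such a theorem, and that no subpolynomial bound on the correlation integral can replace positive dimension. The proof rests on an inequality for the information contained in repeated words, valid for every stationary sequence over a finite alphabet.

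**Keywords:** *Takens estimator, correlation entropy, U-statistics, logarithmic energy, almost sure convergence, recurrence, chaos.*

# 1 Introduction

Let $T$ preserve a Borel probability measure $\mu$ on a separable metric space $(X,\rho)$, and write $x_i=T^ix_0$. For a kernel $g$ on $X\times X$ put

$$U_n(g)=\frac1{n(n-1)}\sum_{0\le i,j<n,\ i\ne j}g(x_i,x_j).$$

The correlation integral of Grassberger and Procaccia [13] and its empirical version are $C(r)=\mu\times\mu\{\rho\le r\}$ and $C_n(r)=U_n(1_{\{\rho\le r\}})$. The *Takens estimator* [21] at radius $r$, and its population value, are

$$\beta_n(r)=\frac{C_n(r)}{\int_0^rC_n(s)\,ds/s},\qquad \beta(r)=\frac{C(r)}{\int_0^rC(s)\,ds/s}. \tag{1}$$

Thus $1/\beta_n(r)$ is the mean of $\log(r/\rho(x_i,x_j))$ over the pairs at distance at most $r$. If $C(s)=cs^\nu$ for $s\le r$, with $\nu>0$, then $\beta(r)$ is the correlation dimension $\nu$.

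Put $\lambda(r)=\log^+(1/r)$. A stationary sequence with marginal law $\mu$ will be said to obey the *logarithmic ergodic theorem* if $\lambda\circ\rho$ is $\mu\times\mu$-integrable and

$$\lim_{n\to\infty}U_n(g)=\int g\,d(\mu\times\mu)\qquad a.s. \tag{2}$$

for every measurable, $\mu\times\mu$-a.e. continuous $g$ such that $|g|$ is bounded by a multiple of $1+\lambda\circ\rho$.

Let $\rho_k(x,x')=\max_{0\le i<k}\rho(T^ix,T^ix')$, and let $B_k(x,r)$ be the closed $\rho_k$-ball. The system has *positive correlation entropy* if $\mu\times\mu\{\rho_k\le r\}$ decays exponentially in $k$ for some $r>0$. This is the criterion for chaos, $K_2>0$, proposed in [14]. Given $r_0,\kappa>0$, set

$$\ell(x)=\sup\{k\ge1:\ \mu(B_k(x,r_0))>e^{-\kappa k}\},\qquad \sup\emptyset=0. \tag{3}$$

Since $\mu(B_k(x,r/2))^2\le\mu\times\mu\{\rho_k\le r\}$, positive correlation entropy makes $\ell$ bounded for suitable $r_0,\kappa$. The principal result is this.

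**Theorem 1** *Let $X$ be compact, $T$ Lipschitz and $\mu$ ergodic. Suppose that the correlation entropy is positive or, more generally, that $\int\sqrt\ell\,d\mu<\infty$ for some $r_0,\kappa>0$. Then the logarithmic ergodic theorem holds. In particular, $\beta_n(r)\to\beta(r)$ a.s. at every continuity point $r>0$ of $C$.*

For several standard families the hypothesis can be read from $C$ itself. Let $\underline\nu=\liminf_{r\to0}\log C(r)/\log r$.

**Theorem 2** *The logarithmic ergodic theorem holds for every $T$-ergodic $\mu$ in each of the following cases.*

*(a) $T$ is a smooth expanding map of a compact manifold, or a diffeomorphism restricted to a basic hyperbolic set, and $\underline\nu>0$.*

*(b) $T$ is the time-$\Delta$ map, $\Delta>0$, of a smooth flow on a basic hyperbolic set without equilibria, and $\underline\nu>1$.*

*(c) $T$ maps $[0,1]$ to itself; outside a finite set it is $C^3$, with $T'\neq0$ and Schwarzian derivative at most $-\sigma$ for some $\sigma>0$; and $\underline\nu>0$.*

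Case (c) has no entropy hypothesis. It contains $T(x)=ax(1-x)$ for every $0<a\le4$, since the Schwarzian derivative of this map is $-6/(1-2x)^2$.

In experiments the estimator is applied to delay vectors of a scalar measurement. For typical measurements no condition on the embedding dimension is needed.

**Theorem 3** *In Theorem 1 or 2, suppose that $X\subset\Re^d$ and that $\rho$ is bi-Lipschitz equivalent to the 'max' metric. Let $h:X\to\Re$ be measurable and put $h_\theta(x)=h(x)+\langle\theta,x\rangle$. For Lebesgue almost every $\theta\in\Re^d$ and every $m\ge1$, the sequence $y_i=(h_\theta(x_i),\dots,h_\theta(x_{i+m-1}))$ obeys the logarithmic ergodic theorem.*

The singularity of the kernel, the condition $\underline\nu>0$ and the exponent $1/2$ are all sharp.

**Theorem 4** *Let $T(x)=2x \bmod 1$ on the circle.*

*(a) Let $0<s<1$, and let $\varphi\ge0$ be nonincreasing with $\limsup_{r\to0}\varphi(r)/\lambda(r)=\infty$. There is a mixing invariant measure with $C(r)=O(r^s)$ and $\limsup_nU_n(\varphi\circ\rho)=\infty$ a.s.*

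*(b) Let $\psi>0$ be nondecreasing, with $\log\psi(r)/\log r\to0$ as $r\to0$. There is a mixing invariant measure with $C(r)\le\psi(r)$ for small $r$, for which $\lambda\circ\rho$ is integrable but $\limsup_nU_n(\lambda\circ\rho)=\infty$ a.s.*

*(c) There is a mixing invariant measure such that, for suitable $r_0$ and $\kappa$, $\int\ell^a\,d\mu<\infty$ for all $0<a<1/2$, and for which $\lambda\circ\rho$ is integrable but $\limsup_nU_n(\lambda\circ\rho)=\infty$ a.s.*

In (a) the kernel is integrable whenever $\varphi(r)=O(r^{-s'})$ with $s'<s$. In (b) and (c) one has $\liminf_n\beta_n(r)=0<\beta(r)$ for every $r>0$.

For bounded kernels the theory is well established. Pesin [17] proved the ergodic theorem for $C_n(r)$, and Aaronson *et al.* [1] treated a.e. continuous kernels which are bounded, or bounded by a product of integrable functions. Serinko [19] showed that $C_n\to C$ uniformly in $\Re^d$ with the 'max' metric, and deduced ergodic theorems for the least squares estimators and the moment estimators of positive order. Lemma 1 of [19] also asserts convergence of the Takens estimator for ergodic systems with $\nu>1$ and $C$ continuous near zero. The argument there gives only a one-sided inequality, and Example 1 below shows that the assertion needs a further hypothesis. Theorems 1 and 2 supply one.

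Borovkova, Burton and Dehling [3] proved convergence of the Takens estimator in probability when the variables $\log\rho(x_0,x_p)$, $p\ge1$, are uniformly integrable. The recent results of Dehling, Giraudo and Volný [9] and Giraudo [12] for unbounded kernels and ergodic data also assume uniform integrability, and give convergence in mean. Other laws of large numbers assume absolute regularity, or approximation by absolutely regular or independent sequences [2, 4, 11]. Uniform integrability can fail under the hypotheses of Theorem 1 (Remark 2). The following criterion takes its place.

**Theorem 5** *Let $(\Omega,P,S)$ be an invertible ergodic system, and let $y_i=y\circ S^i$ take values in a separable metric space and have law $\mu$. Let $\varphi:[0,\infty)\to[0,\infty]$ be continuous and nonincreasing, and put $\Phi_N=\max_{1\le p\le N}\varphi(\rho(y_0,y_{-p})/2)$. Suppose that some random variable $u\ge0$ satisfies*

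$$E\sqrt u<\infty,\qquad\sum_{j\ge0}2^{-j}E(\Phi_{2^j}-u)^+<\infty. \tag{4}$$

*Then $\varphi\circ\rho$ is $\mu\times\mu$-integrable, and (2) holds for every measurable, $\mu\times\mu$-a.e. continuous $g$ with $|g|$ bounded by a multiple of $1+\varphi\circ\rho$.*

For an irrational rotation and $\varphi=\lambda$, condition (4) is Brjuno's arithmetic condition. The point of Theorem 1 is that for chaotic systems the series is dominated by a telescoping series of block entropies. No rate of convergence of those entropies is required.

Section 2 gives the consequences for the estimator. Section 3 contains the proofs, apart from a lemma on the Schwarzian derivative which is left to an appendix.

# 2 Ergodic Theorems for the Takens Estimator

The following known fact is used repeatedly; see the proof of Theorem 3 in [19]. For a stationary ergodic sequence in a separable metric space, the square of the empirical measure converges weakly to $\mu\times\mu$ a.s. Hence, on one event of probability one, (2) holds for all bounded a.e. continuous kernels.

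**Corollary 1** *If a stationary ergodic sequence obeys the logarithmic ergodic theorem, then almost surely*

$$\lim_{n\to\infty}\int_0^R|C_n(r)-C(r)|\,\frac{dr}r=0\qquad\text{for all }R<\infty, \tag{5}$$

*and $\beta_n(r)\to\beta(r)$ at every continuity point $r>0$ of $C$. In $\Re^d$ with the 'max' metric, $\beta_n\to\beta$ uniformly on compact subsets of $(0,\infty)$.*

**Proof:** One has $\int_0^1C_n(r)\,dr/r=U_n(\lambda\circ\rho)\to\int_0^1C(r)\,dr/r<\infty$, and $C_n\to C$ outside a countable set. Scheffé's lemma on $(0,1]$ and bounded convergence on $[1,R]$ give (5). So the denominators in (1) converge locally uniformly. Their limits are positive, since $C(r)>0$ for $r>0$ by separability. The numerators converge at continuity points, and in $\Re^d$ they converge uniformly by Theorem 2 of [19]. ∎

Under the hypotheses of Theorem 1 or 2, the estimator is therefore strongly consistent for $\nu$ at every radius interior to a range $(0,r_1]$ of exact scaling. If $C$ is only regularly varying at zero with index $\nu>0$, then $\beta(r)\to\nu$ as $r\to0$ by Karamata's theorem.

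The next corollary gives an almost sure version of the weak consistency result of [3], under a slightly stronger moment condition and without mixing.

**Corollary 2** *Let $(y_i)$ be stationary and ergodic in a separable metric space, and put $Z_p=\lambda(\rho(y_0,y_{-p}))$. If $\sup_{p\ge1}E[Z_p(\log^+Z_p)^{1+\delta}]<\infty$ for some $\delta>0$, then the logarithmic ergodic theorem holds.*

**Proof:** Truncation at $\sqrt N$ gives $E\max_{p\le N}Z_p\le\sqrt N+O(N(\log N)^{-1-\delta})$. Thus (4) holds with $\varphi=\lambda$ and $u=0$. ∎

*Example 1.* EXACT SCALING WITHOUT CONVERGENCE. Let $\|s\|$ be the distance from $s$ to the nearest integer. Choose $\alpha_1,\alpha_2$ so that $1,\alpha_1,\alpha_2$ are rationally independent and $\max_i\|q\alpha_i\|\le e^{-q^2}$ for infinitely many $q$. Such pairs form a residual set. Translation of the two-torus by $(\alpha_1,\alpha_2)$ is ergodic for Lebesgue measure.

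The map $s\mapsto(\|s\|,\|s-1/4\|)$ embeds the circle in $\Re^2$ with the 'max' metric and preserves distances up to $1/4$. Applying it to both coordinates gives a Lipschitz system in $\Re^4$ with $C(r)=4r^2$ for small $r$. For each $q$ as above, the pairs $(i,i+q)$ and $(i+q,i)$ with $i<q$ show that $U_{2q}(\lambda\circ\rho)\ge q/2$. Hence $\liminf_n\beta_n(r)=0$ on every orbit, although scaling is exact with $\nu=2$.

**Remark 1** *By the Brin–Katok theorem [7], positive Kolmogorov–Sinai entropy amounts to $\ell<\infty$ a.e. for some $r_0,\kappa$. Theorem 4(c) shows that this is not enough, even when $\lambda\circ\rho$ is integrable.*

**Remark 2** *The measures constructed for Theorem 4(a) have positive correlation entropy, and yet $\sup_pE\lambda(\rho(x_0,x_p))=\infty$. The uniform integrability hypothesis of [3, 9, 12] fails for them, while Theorem 1 applies.*

# 3 The Proofs

The orbit is extended to a two-sided stationary ergodic sequence $(x_i)_{i\in\mathbb Z}$. The letters $A$ and $c$ denote positive constants which may change from line to line.

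Theorems 1–3 are deduced from Theorem 5, whose proof comes last and is independent of theirs. Since $\lambda(r/2)\le\lambda(r)+\log2$, it suffices to find $u\ge0$ with $E\sqrt u<\infty$ and

$$\sum_{j\ge0}2^{-j}E\Big(\max_{1\le p\le2^j}\lambda(\rho(x_0,x_{-p}))-u\Big)^+<\infty. \tag{6}$$

The main step concerns an arbitrary stationary sequence $(\xi_i)_{i\in\mathbb Z}$ over a finite alphabet. Write $\xi_a^b=\xi_a\cdots\xi_b$, and let $H_N$ be the Shannon entropy of $\xi_0^{N-1}$. For a finite or infinite word $w$, let $P[w]$ be the probability that $\xi_0\xi_1\cdots$ begins with $w$. Put

$$L_p=\sup\{k\ge0:\xi_i=\xi_{i-p}\text{ for }0\le i<k\},\qquad J_p=-\log P[\xi_0^{L_p-1}].$$

Thus $J_p$ is the information in the word which is repeated at lag $p$.

**Lemma 1** *Let $M_N=\max_{1\le p\le N}J_p$. Then*

$$EM_N\le2H_N-H_{2N}+4\log(N+1)+1, \tag{7}$$

*and consequently $\sum_{j\ge0}2^{-j}EM_{2^j}<\infty$.*

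The relation between repetitions and entropy is classical [16], and Dębowski [8] has related repeated material in a text to the mutual information between adjacent blocks. Inequality (8) below is the standard bound of common information by mutual information; compare [10].

**Proof:** Let $V^-=\xi_{-N}^{-1}$ and $V^+=\xi_0^{N-1}$, so that $I(V^-;V^+)=2H_N-H_{2N}$. Let $L=\max_{p\le N}L_p$, and let $p^*$ be the least maximizer. Set $K=\min(L,N)$ and $W=\xi_0^{K-1}$.

The word $W$ is determined by $(V^+,K)$. It is also determined by $(V^-,p^*,K)$, through the recursion $\xi_i=\xi_{i-p^*}$. Therefore

$$\begin{aligned}H(W)&=H(W|V^-)+I(W;V^-)\\&\le H(W|V^-)+H(W|V^+)+I(V^+;V^-)\\&\le3\log(N+1)+2H_N-H_{2N}.\end{aligned} \tag{8}$$

As $P(W=w)\le P[w]$, one has $E(-\log P[W])\le H(W)$.

Now $M_N=-\log P[\xi_0^{L-1}]$, so the remainder $D=M_N+\log P[W]$ is nonnegative and vanishes unless $L>N$. Condition on $V^+=v$. If $L>N$, then $W=v$, and $\xi_0^{L-1}$ is a prefix of one of the $N$ infinite words obtained by continuing $v$ with the rule $z_i=z_{i-p}$, $1\le p\le N$.

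If $D>s>0$, then $\xi_0\xi_1\cdots$ must begin, for one of these $N$ words, with its shortest prefix $w$ satisfying $P[w]<e^{-s}P[v]$. Hence $P(D>s\mid V^+)\le Ne^{-s}$, and $ED\le1+\log N$. This proves (7). Finally,

$$\sum_{j\ge0}2^{-j}(2H_{2^j}-H_{2^{j+1}})=2\sum_{j\ge0}\Big(\frac{H_{2^j}}{2^j}-\frac{H_{2^{j+1}}}{2^{j+1}}\Big)\le2H_1.\qquad∎$$

**Proof of Theorem 1:**

The orbit is coded by a partition with thin boundaries, a standard device (see, for example, [18]). Choose an $r_0/4$-dense set $z_1,\dots,z_m$. For each $a$, choose $s_a\in(r_0/4,r_0/2)$ at which the distribution function of $\rho(\cdot,z_a)$ has a finite derivative. Then

$$\mu\{x:|\rho(x,z_a)-s_a|\le\epsilon\}\le A\epsilon\qquad(\epsilon>0). \tag{9}$$

Label $x$ by the nonempty set $\xi(x)=\{a:\rho(x,z_a)\le s_a\}$, and put $\xi_i=\xi(x_i)$. Points with equal labels are within $r_0$ of each other, so

$$P[\xi_0^{k-1}]\le\mu(B_k(x_0,r_0)). \tag{10}$$

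Let $\Lambda\ge2$ be a Lipschitz constant for $T$. Let $\ell'(x)$ be the supremum of those $k\ge1$ for which $|\rho(T^ix,z_a)-s_a|\le\Lambda^{-k}$ for some $a$ and some $0\le i<k$. By (9), $\int\ell'\,d\mu\le A\sum_kk^2\Lambda^{-k}<\infty$.

Suppose that $k>\ell(x_0)+\ell'(x_0)$ and $\rho(x_0,x_{-p})\le\Lambda^{-2k}$. For $0\le i<k$ one has $\rho(x_i,x_{i-p})\le\Lambda^{-k}$, and hence $\xi_i=\xi_{i-p}$. Thus $L_p\ge k$, and (3) and (10) give $J_p\ge\kappa k$.

By Lemma 1, $J_p$ is a.s. finite. Take for $k$ the least integer exceeding $\ell(x_0)+\ell'(x_0)+J_p/\kappa$. Then $J_p<\kappa k$, so $\rho(x_0,x_{-p})>\Lambda^{-2k}$. It follows that

$$\lambda(\rho(x_0,x_{-p}))\le u+\frac{2\log\Lambda}\kappa J_p,\qquad u=2(1+\ell(x_0)+\ell'(x_0))\log\Lambda .$$

Since $E\sqrt u<\infty$, Lemma 1 gives (6). The statement about $\beta_n$ follows from Corollary 1. ∎

**Proof of Theorem 2:**

(a) Expanding maps and basic sets have the following standard property (see [6]). There are $r_0,A,c>0$ such that $\rho_{2k+1}(x,x')\le r_0$ implies $\rho(T^kx,T^kx')\le Ae^{-ck}$. So $T^k$ maps $B_{2k+1}(x,r_0)$ into a ball $Z$ of radius $Ae^{-ck}$. By invariance,

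$$\mu(B_{2k+1}(x,r_0))^2\le\mu(Z)^2\le C(2Ae^{-ck}).$$

This decays exponentially, uniformly in $x$, when $\underline\nu>0$. Thus $\ell$ is bounded for small $\kappa$, and Theorem 1 applies.

(b) The corresponding property of flows [5] is that two orbits of the basic set which stay sufficiently close during $[-t,t]$ are, at time zero, within $Ae^{-ct}$ of each other after a time shift of size at most one. Closeness at multiples of $\Delta$ implies closeness at intermediate times.

For small $r_0$, therefore, $T^k$ maps $B_{2k+1}(x,r_0)$ into the $Ae^{-ck}$-neighbourhood $Z$ of an orbit segment of bounded length. Split $Z$ into $O(e^{ck})$ disjoint sets of diameter $O(e^{-ck})$. The Cauchy–Schwarz inequality gives $\mu(Z)^2\le Ae^{ck}C(Ae^{-ck})$. This decays exponentially when $\underline\nu>1$, and Theorem 1 applies again.

(c) Since $\mu(I)^2\le C(|I|)$, there is $\gamma>0$ with $\mu(I)\le A|I|^\gamma$ for all intervals $I$. In particular, almost every orbit avoids the exceptional finite set, to which we add $0$ and $1$. Let $\xi_i$ be the complementary interval containing $x_i$.

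A cylinder of order $p$ for this coding is an interval on which $T^p$ is $C^3$ with nonzero derivative. On it, for $p\ge1$, the chain rule for the Schwarzian derivative $\mathcal S$ gives

$$\mathcal S(T^p)=\sum_{i<p}(\mathcal ST\circ T^i)\,((T^i)')^2\le-\sigma. \tag{11}$$

For an integer $t\ge1$, call a cylinder *heavy* if its measure exceeds $e^{-\gamma t/6}$. There are at most $e^{\gamma t/6}$ heavy cylinders of each order. Let $E_t$ be the event that

$$|x_0-x_{-p}|\le e^{-t}\quad\text{and}\quad J_p<\gamma t/6\qquad\text{for some }1\le p\le t^2 .$$

For such a $p$ there are two possibilities.

If $L_p<p$, then $x_0$ lies in a heavy cylinder of order $L_p<t^2$. Its subcylinder of order $L_p+1$ containing $x_0$ does not contain $x_{-p}$. Hence $x_0$ is within $e^{-t}$ of an endpoint of that subcylinder. There are at most $At^2e^{\gamma t/6}$ possible endpoints, so this case has probability at most $At^2e^{\gamma t/6}e^{-\gamma t}$.

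If $L_p\ge p$, then $x_{-p}$ lies in the same cylinder of order $p$ as $x_0$, and that cylinder is heavy. Moreover $|T^px_{-p}-x_{-p}|\le e^{-t}$. By (11) and Lemma 2 of the appendix, the points of the cylinder satisfying this inequality are covered by three intervals of length $Ae^{-t/3}$. Summing over $p$ and over the heavy cylinders, this case has probability at most $At^2e^{\gamma t/6}e^{-\gamma t/3}$.

Thus $P(E_t)\le At^2e^{-\gamma t/6}$, and $u=\sup\{t:E_t\text{ occurs}\}$ is integrable. Let $t$ be the least integer exceeding $u+\sqrt p+6J_p/\gamma$. Then $E_t$ does not occur, so $|x_0-x_{-p}|>e^{-t}$. Consequently

$$\lambda(|x_0-x_{-p}|)\le u+1+\sqrt p+6J_p/\gamma .$$

Lemma 1 now gives (6). ∎

**Proof of Theorem 3:**

Write $|\cdot|$ for the 'max' norm. Condition (6) has been established for $(x_i)$; in particular $x_0\ne x_{-p}$ a.s. Let $\theta$ be uniform on $[-R,R]^d$, where $R\ge1$, and put

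$$D_p=\log^+\frac{|x_0-x_{-p}|}{|h_\theta(x_0)-h_\theta(x_{-p})|}.$$

Fix the orbit, and integrate first over a coordinate of $\theta$ in which $x_0-x_{-p}$ has largest absolute value. This gives $P_\theta(D_p>s)\le e^{-s}$, and hence $E_\theta\max_{p\le N}D_p\le1+\log N$. By Fubini's theorem, $\sum_j2^{-j}E\max_{p\le2^j}D_p<\infty$ for almost every $\theta$.

For every $m$ one has $\lambda(|y_0-y_{-p}|)\le\lambda(|x_0-x_{-p}|)+D_p$. So (6) holds for $(y_i)$. Since $R$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 4:**

The examples insert rare repetitions into coin tossing, in the spirit of Shields' constructions [20]. In each, $\mu$ is the law of $x_0=\sum_{i\ge0}\zeta_i2^{-i-1}$ for a stationary binary sequence $(\zeta_i)$. Two points sharing their first $k$ digits are within $2^{-k}$ of each other. An arc of radius $2^{-k}$ meets at most four closed dyadic intervals of order $k$, so

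$$C(2^{-k})\le4\max_{|w|=k}P[w]. \tag{12}$$

For each level $j\ge1$ we shall choose an integer $N_j\ge2$ and a set of integers $F_j\subset[0,2N_j)$, with $\delta_j=|F_j|/N_j$ summable. Independently over sites and levels, each site of $\mathbb Z$ is a candidate of level $j$ with probability $1/N_j$. A candidate is a *marker* if no other candidate of its level lies within distance $2N_j$. Since $(1-1/N_j)^{4N_j}\ge1/256$,

$$P(\text{a marker of level }j\text{ lies in }[0,n))\ge\frac n{256N_j}\qquad(1\le n\le N_j). \tag{13}$$

A marker of level $j$ at $m$ *claims* the sites $m+F_j$. Almost surely each site is claimed by only finitely many levels, and the highest one determines its digit. Unclaimed sites receive independent fair bits. Each marker has its own independent supply of fair bits. The resulting sequence is a factor of an i.i.d. sequence, so $\mu$ is mixing.

In (a) and (b), $F_j$ will consist of at most two intervals, $|F_j|\ge N_{j-1}$, and $\delta_j\le2^{-j}$. The probability that a level above $j$ claims a site in $[0,3N_j)$ is then at most

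$$\sum_{l>j}\frac{|F_l|+6N_j}{N_l}\le7\cdot2^{-j}.$$

By (13) and the two Borel–Cantelli lemmas, almost surely infinitely many $j$ are *favourable*: a marker of level $j$ lies in $[0,N_j)$, and no higher level claims a site in $[0,3N_j)$.

(a) Choose $\eta$, the reciprocal of an integer, with $1-2\eta\ge s$. Put

$$\delta_j=\eta2^{-j},\qquad N_j=4k_j/\delta_j,\qquad F_j=[0,2k_j)\cup[N_j,N_j+2k_j).$$

A marker writes the same random word on both of its intervals. The hypothesis on $\varphi$ permits an inductive choice of $k_j$ with $4k_j\ge N_{j-1}$, $\delta_jk_j\ge j$ and $\delta_j^2\varphi(2^{-k_j})\ge jk_j$.

For favourable $j$, at least $k_j$ pairs among the first $3N_j$ points share $k_j$ digits. Hence

$$U_{3N_j}(\varphi\circ\rho)\ge\frac{k_j\varphi(2^{-k_j})}{9N_j^2}\ge\frac j{144}.$$

Given the markers, the digits in $[0,k)$ are independent fair bits except for certain disjoint pairs which are forced to agree. Level $j$ contributes no such pair if $k\le N_j$. Otherwise at most $3k/N_j$ of its markers are involved, and they contribute at most $2\delta_jk$ pairs. So $P[w]\le2^{-(1-2\eta)k}$ for $|w|=k$, and (12) gives $C(r)=O(r^s)$.

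For large $j$, with probability at least $c\delta_j$, site $0$ is among the first $k_j$ sites claimed by a marker of level $j$ and no higher level claims a site in $[0,3N_j)$. Therefore $E\lambda(\rho(x_0,x_{N_j}))\ge c\delta_jk_j\to\infty$. Together with the proof of Theorem 2(a), this justifies Remark 2.

(b) Replacing $\psi(r)$ near zero by $\min(\psi(r),\lambda(r)^{-2})$, we may assume that $\psi(r)/r$ is integrable at zero. Put $F_j=[0,8^jq_j)$ and $N_j=16^jq_j$. A marker writes $8^j$ consecutive copies of a random word of length $q_j$. Choose $q_j\ge N_{j-1}$ so large that

$$4\cdot2^{-k/8^j}\le\psi(2^{-k-1})\qquad\text{for all }k>q_j .$$

If $q_j<k\le q_{j+1}$, levels above $j$ repeat no bit within $[0,k)$, and the other levels use each bit at most $8^j$ times. Hence $P[w]\le2^{-k/8^j}$ for $|w|=k$. By (12) and monotonicity, $C(r)\le\psi(r)$ for small $r$. In particular $\lambda\circ\rho$ is integrable.

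For favourable $j$, consider the pairs of distinct sites in the first half of the claimed block which are congruent modulo $q_j$. There are at least $c\,64^jq_j$ of them, and the corresponding points share at least $8^jq_j/2$ digits. Thus

$$U_{3N_j}(\lambda\circ\rho)\ge c\,512^jq_j^2/N_j^2=c\,2^j .$$

(c) Put $F_j=[0,4^j)$ and $N_j=8j\,8^j$, so that $\delta_j=2^{-j}/(8j)$. Every claimed site receives the digit $0$.

For $j\ge3$ let $n_j=\lceil8^j/\log j\rceil$. By (13), a marker of level $j$ lies in $[0,n_j)$ with probability at least $c/(j\log j)$. These events are independent, so infinitely many occur a.s. When one does, the first half of the run of zeros gives

$$U_{2n_j}(\lambda\circ\rho)\ge c\,64^j/n_j^2\ge c(\log j)^2 .$$

Let $G_k$ be the event that some level $j$ with $4^j>k/8$ claims a site in $[0,8\cdot4^j)$. These events decrease with $k$, and

$$P(G_k)\le9\sum_{4^j>k/8}\delta_j=O\big(k^{-1/2}/\log k\big).$$

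Outside $G_k$, the number of claimed sites in $[0,k)$ is at most $\sum_{4^j\le k/8}(\delta_jk+4^j)<k/2$. So, for each arc $I$ of radius $2^{-k}$,

$$P(\{x_0\in I\}\setminus G_k)\le4\cdot2^{-k/2}. \tag{14}$$

It follows that $C(2^{-k})\le P(G_k)^2+8\cdot2^{-k/2}$. This is summable, so $\lambda\circ\rho$ is integrable.

Take $r_0=1/8$ and $\kappa=(\log2)/4$. Then $B_k(x,r_0)$ lies in the arc of radius $2^{-k}$ about $x$. Let $Q_k$ be the set of $x$ for which this arc has measure above $2^{-k/4}$. A maximal disjoint family of such arcs has at most $2^{k/4}$ members, and their doubles cover $Q_k$. By (14), $P(\{x_0\in Q_k\}\setminus G_k)\le8\cdot2^{-k/4}$. Hence

$$\mu\{\ell\ge k\}\le P(G_k)+8\sum_{l\ge k}2^{-l/4}=O(k^{-1/2}),$$

which gives the stated moments. ∎

**Proof of Theorem 5:**

For $t>0$ let

$$\tau_t=\inf\{p\ge1:\varphi(\rho(y_0,y_{-p})/2)>t\},$$

with $1/\tau_t=0$ if there is no such $p$. Write $u_i=u\circ S^i$. Join distinct $i,j\in\{0,\dots,n-1\}$ when $\varphi(\rho(y_i,y_j))>t$, and let $e_n(t)$ be the number of ordered adjacent pairs. The first step is the deterministic inequality

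$$e_n(t)\le16n\sum_{i<n}\frac{1_{\{u_i\le t\}}}{\tau_t\circ S^i}+4\big(\#\{i<n:u_i>t\}\big)^2. \tag{15}$$

Choose a vertex of maximal degree, form a cell from it and its neighbours, delete that cell, and repeat in the remaining graph. When a cell of size $s$ is deleted, all degrees are at most $s-1$, so at most $s(s-1)$ edges disappear. Hence $e_n(t)\le2\sum s(s-1)$, the sum being over cells. By the triangle inequality and monotonicity, distinct members $i,j$ of one cell satisfy $\varphi(\rho(y_i,y_j)/2)>t$.

Suppose that a cell has $a$ indices with $u_i\le t$ and $b$ other indices. Treating $a\le1$ and $a\ge2$ separately gives

$$s(s-1)\le8\big((a-1)^+\big)^2+2b^2 .$$

If $a\ge2$, list the indices of the first kind as $i_1<\dots<i_a$. Their gaps sum to less than $n$, and $\tau_t\circ S^{i_l}\le i_l-i_{l-1}$. By the Cauchy–Schwarz inequality,

$$(a-1)^2\le n\sum_{l=2}^a\frac1{i_l-i_{l-1}}\le n\sum_{l=2}^a\frac1{\tau_t\circ S^{i_l}} .$$

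Summing over cells, and using $\sum b^2\le(\sum b)^2$, proves (15).

For an integer $K\ge0$ put

$$f_K=\int_K^\infty\frac{1_{\{u\le t\}}}{\tau_t}\,dt,\qquad v_K=\sqrt u\,1_{\{u>K\}} .$$

One has $1/\tau_t\le\sum_{j\ge0}2^{-j}1_{\{\tau_t\le2^j\}}$, and $\tau_t\le2^j$ exactly when $\Phi_{2^j}>t$. Therefore $f_0\le\sum_j2^{-j}(\Phi_{2^j}-u)^+$. By (4), both $f_0$ and $v_0$ are integrable, and so $Ef_K$ and $Ev_K$ tend to zero as $K\to\infty$.

Integrate (15) over $t>K$. For the last term, use

$$\int_K^\infty\big(\#\{i<n:u_i>t\}\big)^2dt=\sum_{i,j<n}(\min(u_i,u_j)-K)^+\le\Big(\sum_{i<n}v_K\circ S^i\Big)^2 .$$

The pointwise ergodic theorem then gives, almost surely for every $K$,

$$\limsup_{n\to\infty}U_n\big((\varphi\circ\rho-K)^+\big)\le16Ef_K+4(Ev_K)^2. \tag{16}$$

Apply (2) to the bounded continuous kernels $\min(\varphi\circ\rho,R)$. By (16) with $K=0$, their integrals are bounded uniformly in $R$. Thus $\varphi\circ\rho$ is integrable.

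Finally, suppose $|g|\le A(1+\varphi\circ\rho)$, and let $g_K$ be $g$ truncated to $[-A(1+K),A(1+K)]$. This kernel is bounded and a.e. continuous, so (2) holds for it. Moreover $|g-g_K|\le A(\varphi\circ\rho-K)^+$. Letting $K\to\infty$, and using (16) and dominated convergence, gives (2) for $g$. ∎

# 4 Appendix

The following is a quantitative form of the classical fact that maps with negative Schwarzian derivative distort cross-ratios in a fixed direction [15]. Recall that $\mathcal SF=F'''/F'-\frac32(F''/F')^2$.

**Lemma 2** *Let $F$ be $C^3$ on an interval $I\subset[0,1]$, with $F'\ne0$ and $\mathcal SF\le-\sigma<0$. For $0<\delta\le1$, the set $Z=\{x\in I:|F(x)-x|\le\delta\}$ is covered by three intervals of length $A_\sigma\delta^{1/3}$, where $A_\sigma$ depends only on $\sigma$.*

**Proof:** Fix $x\in I$, and for $y\ge x$ in $I$ put

$$v(y)=\frac{|F(y)-F(x)|}{\sqrt{F'(x)F'(y)}} .$$

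Differentiation gives $v(x)=0$, $v'(x)=1$ and $v''=-\frac12(\mathcal SF)v\ge\sigma v/2$. With $s=y-x$, it follows first that $v\ge s$ and then that $v\ge s+\sigma s^3/12$. For $0<s\le1$ this yields

$$\frac{F'(x)F'(y)}{(F(y)-F(x))^2}-\frac1{(y-x)^2}\le-\frac\sigma{12+\sigma}. \tag{17}$$

Let $\eta=B\delta^{1/3}$, where $B\ge4$ and $B^3>16(12+\sigma)/\sigma$. Suppose that $Z$ contains points $z_1<z_2<z_3<z_4$ with consecutive gaps at least $\eta$. Put

$$R(z_1,z_2,z_3,z_4)=\frac{(z_3-z_1)(z_4-z_2)}{(z_3-z_2)(z_4-z_1)} .$$

Integrating (17) over $x\in[z_1,z_2]$ and $y\in[z_3,z_4]$ gives

$$\log R(Fz_1,Fz_2,Fz_3,Fz_4)-\log R(z_1,z_2,z_3,z_4)\le-\frac{\sigma\eta^2}{12+\sigma}.$$

On the other hand, $F$ changes each of the four differences in $R$ by a relative amount at most $2\delta/\eta\le1/2$. The left side therefore has absolute value at most $16\delta/\eta$. Hence $\eta^3\le16(12+\sigma)\delta/\sigma$, contrary to the choice of $B$.

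A maximal $\eta$-separated subset of $Z$ thus has at most three points, and the intervals of radius $\eta$ about them cover $Z$. ∎
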